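\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Proving Operator Norm Convergence of Generalized Graphons Using Clipped Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized graphons describe limits of sparse graph sequences. Ji, Jian and Tay built a signal processing theory on them, whose main theorem says that convergence in the stretched cut distance forces the shift operators to converge in norm, after a relabeling. Their proof imports three results from graph limit theory: a theorem on uniformly regular tails, an interpolation inequality and a rearrangement theorem. We give a short, self-contained proof that uses none of them. The operator norm is bounded by clipping the signal and comparing the areas of two planar regions, and the relabeling is written down with quantile functions. The proof also gives an explicit rate. Finally, we derive the accompanying convergence theorems for sampled graphs and signals from a single argument.
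\end{abstract}

\section{Introduction}

A filter designed on one graph is often applied to another, larger graph. Graphon signal processing \cite{Rui21} justifies this when both graphs are close to a common limit object, called a graphon \cite{Lov12}. For sparse graphs the classical limit is zero. Borgs, Chayes, Cohn and Holden \cite{Bor18} obtain nonzero limits by working on $\Rp^2$ and stretching each graphon to have unit mass.

Ji, Jian and Tay \cite{Ji23} develop signal processing in this setting. Their main operator norm convergence result \cite[Theorem 1]{Ji23} concerns uniformly bounded sequences and has two parts. If the stretched graphons converge in the cut norm, then their operators converge in norm. If they converge only in the cut distance, then the same holds after each term of the sequence is relabeled. The two norms involved can be of quite different sizes.

\begin{Example}\label{eg:two}
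Let $0<a<1/\sqrt2$, and take disjoint intervals $B_1,B_2,B_3\subset\Rp$ of lengths $a$, $a$ and $\sqrt{1-2a^2}$. Let $W$ be the indicator function of $B_1^2\cup B_2^2\cup B_3^2$, and $W'$ that of $(B_1\times B_2)\cup(B_2\times B_1)\cup B_3^2$. Both have unit mass. Their difference is $u(x)u(y)$ with $u=1_{B_1}-1_{B_2}$. It has cut norm $a^2$ and operator norm $\norm{u}_2^2=2a$.
\end{Example}

The only proof of the theorem that we know of is the one in \cite{Ji23}. It uses the uniformly regular tails of a convergent sequence \cite[Theorem 15]{Bor18} to restrict all the graphons to one set of finite measure. It turns that set into a probability space, applies an inequality of Janson \cite[Lemma E.6]{Jan13} that rests on the Riesz--Thorin theorem, and then restores the tails. The relabeling is supplied by \cite[Proposition 48]{Bor18}.

We replace these steps by two elementary lemmas. The first bounds the operator norm by the square root of the cut norm, directly on $\Rp$. This inequality is not new in itself. Besides Janson's version, Nikiforov \cite[Theorem 3]{Nik09} proves it for real matrices $A$, with the same constant, by bounding the top eigenvalue of $A^{\top}A$ by its absolute row sums. Yue \cite[Lemma 2.3]{Yue26} gives a related eigenvector proof on finite probability spaces. These arguments could be adapted to $\Rp$, and would then give the first part of the theorem. Ours needs no eigenvalues, iterated kernels or complex analysis. It splits a function at a height, which is a classical device of real interpolation \cite{Ben88} (see \cite{Mal23} for a simple proof with best constants for other endpoints).

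The second lemma gives the relabeling. The known route \cite[Section 6]{Jan13}, \cite{Bor18} approximates both graphons by step functions and converts a coupling into a bijective rearrangement of intervals. We keep the idea of step approximation. However, the theorem does not ask for a bijection, so it is enough to approximate the limit alone and to undo its relabeling by a quantile function.

This paper makes the following contributions.
\begin{itemize}
\item We prove both parts of \cite[Theorem 1]{Ji23} from basic facts about integration and $L^2$, with no result on graph limits or interpolation.
\item The proof gives an explicit bound for any two generalized graphons. For fixed labelings, the bound is attained in Example~\ref{eg:two}.
\item We give one short proof of the two sampling theorems \cite[Theorems 2 and 3]{Ji23}.
\end{itemize}

Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:op} states the two lemmas and the main theorem. Section~\ref{sec:sam} treats sampling and is not needed for the main theorem. Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

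\emph{Notations}. We write $\Rp=[0,\infty)$, $\mu$ for Lebesgue measure, $1_A$ for the indicator function of $A$, and $z_+=\max(z,0)$. All sets and functions are measurable. Functions are real valued; complex signals would not change the $L^2$ operator norm of a real kernel. For $r>0$, we put $g^r(\mathbf{x})=g(r\mathbf{x})$. Integrals without a domain are over $\Rp$.

\section{Generalized graphons and their distances}\label{sec:def}

We use the definitions of \cite{Ji23}, which follow \cite{Bor18}.

\begin{Definition}
A \emph{generalized graphon} is a bounded symmetric function $W:\Rp^2\to\Rp$ with $0<\norm{W}_1<\infty$. Its \emph{stretch} is $W^{\fs}=W^r$ with $r=\norm{W}_1^{1/2}$.
\end{Definition}

Thus $W^{\fs}$ is a generalized graphon with the same range as $W$. A map $\phi:\Rp\to\Rp$ is \emph{measure preserving} if $\mu(\phi^{-1}(A))=\mu(A)$ for all $A$. It need not be invertible. For a function $K$ on $\Rp^2$, put $K^{\phi}(x,y)=K(\phi(x),\phi(y))$. Then $\norm{K^\phi}_p=\norm{K}_p$ and $(K^{\phi})^{\sigma}=K^{\phi\circ\sigma}$.

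\begin{Definition}
The \emph{cut norm} of $K\in L^1(\Rp^2)$ is
\[
\norm{K}_{\square}=\sup_{A,B\subset\Rp}\Big|\int_{A\times B}K(x,y)\ud x\ud y\Big|.
\]
For generalized graphons $W_1,W_2$, set
\begin{align*}
d_{\square,\fs}(W_1,W_2)&=\norm{W_1^{\fs}-W_2^{\fs}}_{\square},\\
\delta_{\square,\fs}(W_1,W_2)&=\inf_{\phi,\psi}\norm{(W_1^{\fs})^{\phi}-(W_2^{\fs})^{\psi}}_{\square},
\end{align*}
where $\phi,\psi$ are measure preserving. We call $\delta_{\square,\fs}$ the \emph{stretched cut distance}.
\end{Definition}

A kernel $K\in L^2(\Rp^2)$, in particular any bounded integrable one, acts on signals $f\in L^2(\Rp)$ by
\[
T_Kf(x)=\int K(x,y)f(y)\ud y.
\]
Its operator norm is denoted by $\norm{K}_{2,2}$. The Cauchy--Schwarz inequality gives $\norm{K}_{2,2}\le\norm{K}_2$. As in \cite{Ji23}, convergence of $W_n$ to $W$ in $\norm{\cdot}_{2,2,\fs}$ means that $\norm{W_n^{\fs}-W^{\fs}}_{2,2}\to0$.

\section{Operator norm convergence}\label{sec:op}

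The first lemma does not involve the measure of the support of the kernel. For this reason, we never have to control tails.

\begin{Lemma}\label{lem:clip}
If $K\in L^1(\Rp^2)$ and $|K|\le b$, then
\[
\norm{K}_{2,2}^2\le 4b\norm{K}_{\square}.
\]
\end{Lemma}

The distance $\delta_{\square,\fs}$ relabels both graphons, whereas the theorem must leave the limit unchanged. A measure preserving map need not have a measure preserving right inverse, but it has one up to any prescribed resolution.

\begin{Lemma}\label{lem:inv}
Let $\psi$ be measure preserving, let $h>0$, and put $I_j=[jh,(j+1)h)$ for $j=0,1,\ldots$. There is a measure preserving $\sigma$ such that $\psi(\sigma(x))\in I_j$ for every $j$ and almost every $x\in I_j$.
\end{Lemma}

Together they give the main theorem.

\begin{Theorem}\label{thm:main}
Any generalized graphons $W_1,W_2$ bounded by $b$ satisfy
\begin{align}
\norm{W_1^{\fs}-W_2^{\fs}}_{2,2}&\le2\sqrt{b\,d_{\square,\fs}(W_1,W_2)},\label{eq:d}\\
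\inf_{\theta}\norm{(W_1^{\fs})^{\theta}-W_2^{\fs}}_{2,2}&\le2\sqrt{b\,\delta_{\square,\fs}(W_1,W_2)},\label{eq:delta}
\end{align}
where $\theta$ ranges over measure preserving maps. Consequently, the following hold for a uniformly bounded sequence $(W_n)_{n>0}$ of generalized graphons and a generalized graphon $W$.
\begin{itemize}
\item[(a)] If $W_n\to W$ in $d_{\square,\fs}$, then $W_n\to W$ in $\norm{\cdot}_{2,2,\fs}$.
\item[(b)] If $W_n\to W$ in $\delta_{\square,\fs}$, then $\norm{(W_n^{\fs})^{\phi_n}-W^{\fs}}_{2,2}\to0$ for some measure preserving maps $\phi_n$.
\end{itemize}
\end{Theorem}

Statements (a) and (b) are \cite[Theorem 1]{Ji23}. Example~\ref{eg:two} gives equality in \eqref{eq:d} at arbitrarily small distances, so neither the constant nor the exponent there can be improved. Table~\ref{tab:cmp} compares the two proofs.

\begin{table}[!htb]
\centering
\caption{Ingredients of the two proofs.}\label{tab:cmp}
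\begin{tabular}{lll}
\toprule
Step & Proof in \cite{Ji23} & This paper\\
\midrule
Uniform tails & \cite[Theorem 15]{Bor18} & Not needed\\
Change of measure & Three norm conversions & Not needed\\
Norm inequality & \cite[Lemma E.6]{Jan13} & Comparing areas\\
Relabeling & \cite[Proposition 48]{Bor18} & Quantile function\\
\bottomrule
\end{tabular}
\end{table}

\section{Sampling and convergence of graphs and signals}\label{sec:sam}

We now turn to the sampling scheme of \cite{Ji23}. Let $W\le1$ be a generalized graphon and $f$ a bounded function on $\Rp$, both continuous almost everywhere. Let $0<t_1<t_2<\cdots$ tend to infinity. We discard the finitely many $m$ for which $W$ vanishes almost everywhere on $[0,t_m]^2$.

For each $m$ and $n$, draw $n$ independent uniform points from $[0,t_m]$ and label them so that $x_1\le\cdots\le x_n$. Given the points, join each pair $i<j$ independently with probability $W(x_i,x_j)$, and let $(a_{ij})$ be the adjacency matrix. With $L_i=[(i-1)/n,i/n)$, put
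\[
W_{m,n}=\sum_{i,j}a_{ij}1_{L_i\times L_j},\qquad f_{m,n}=\sum_i f(x_i)1_{L_i}.
\]
The signals $f_{m,n}^{\fs}$ and $f^{\fs}$ are $f_{m,n}$ and $f$ stretched by the factors $\norm{W_{m,n}}_1^{1/2}$ and $\norm{W}_1^{1/2}$, respectively.

\begin{Theorem}\label{thm:sam}
Almost surely,
\[
\lim_{m\to\infty}\lim_{n\to\infty}W_{m,n}^{\fs}=W^{\fs}
\]
in both $\norm{\cdot}_{\square}$ and $\norm{\cdot}_{2,2}$. If $f\in L^p(\Rp)$ with $1\le p<\infty$, then almost surely $\lim_{m\to\infty}\lim_{n\to\infty}f_{m,n}^{\fs}=f^{\fs}$ in $p$-norm.
\end{Theorem}

Relabeling the vertices only permutes intervals of equal length. Hence the first statement gives convergence in $\delta_{\square,\fs}$ under any labeling, which is \cite[Theorem 2]{Ji23}. The case $p=1$ of the second is \cite[Theorem 3]{Ji23}, whose conclusion requires $f$ to be integrable. The proof sorts the sample and takes a union bound over cuts, both of which are standard for dense graphs \cite{Bor08}, \cite[Chapter 10]{Lov12}.

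\section{Conclusion}\label{sec:con}

Operator norm convergence of generalized graphons follows from an inequality between two graphons, with no compactness or tail property of the sequence. Clipping the signal proves this inequality on the whole half-line, and quantile functions move all the relabeling to one side. The resulting bound turns any rate of convergence in the stretched cut distance into a rate for the shift operators.

\appendices
\section{Proofs of the results}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clip}]
Write $T=T_K$ and fix $c>4\norm{K}_{\square}$. We begin with a standard estimate for bounded inputs (cf.\ \cite{Alo06}). Splitting an integrable $g$ by sign gives $\norm{g}_1\le2\sup_A|\int_Ag|$. Hence $k_A(y)=\int_AK(x,y)\ud x$ satisfies $\norm{k_A}_1\le2\norm{K}_{\square}$. For bounded $u$, the same splitting and Fubini's theorem give
\begin{equation}\label{eq:bdd}
\norm{Tu}_1\le2\sup_A\Big|\int k_Au\Big|\le c\norm{u}_\infty.
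\end{equation}

Now let $f\in L^2(\Rp)$. For $s,t>0$, put
\[
F(s)=\int(|f|-s)_+,\qquad H(t)=\int(|Tf|-t)_+.
\]
Since $\int_0^\infty(z-s)_+\ud s=z^2/2$ for $z\ge0$, Tonelli's theorem gives $\int F=\norm{f}_2^2/2$ and $\int H=\norm{Tf}_2^2/2$.

Let $u=\max(-s,\min(f,s))$ be $f$ clipped at height $s$. Then $\norm{f-u}_1=F(s)$, so $|Tf|\le|Tu|+bF(s)$ almost everywhere. If $t\ge bF(s)$, it follows from \eqref{eq:bdd} that $H(t)\le\norm{Tu}_1\le cs$. Equivalently, in the quadrant $s,t>0$,
\[
\{(s,t):s<H(t)/c\}\subset\{(s,t):t<bF(s)\}.
\]
The first region has area $\norm{Tf}_2^2/(2c)$ and the second has area $b\norm{f}_2^2/2$. Thus $\norm{Tf}_2^2\le bc\norm{f}_2^2$, and we let $c$ decrease to $4\norm{K}_{\square}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:inv}]
The sets $A_j=\psi^{-1}(I_j)$ partition $\Rp$ and have measure $h$. The function $M_j(t)=\mu(A_j\cap[0,t])$ is continuous and non-decreasing, and it tends to $h$. We may therefore define
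\[
\sigma(jh+z)=\min\{t\ge0:M_j(t)\ge z\},\qquad 0\le z<h.
\]
Then $\sigma(jh+z)\le t$ exactly when $z\le M_j(t)$. So $\sigma$ is measurable, and
\[
\mu(I_j\cap\sigma^{-1}(B))=\mu(A_j\cap B)
\]
for every $B=[0,t]$. These intervals determine a finite measure, so the identity holds for all $B$. Summing over $j$ shows that $\sigma$ is measure preserving. Taking $B=A_j$ shows that $\sigma(x)\in A_j$ for almost every $x\in I_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $U=W_1^{\fs}$ and $V=W_2^{\fs}$, and let $\phi,\psi$ be measure preserving. Both $U^\phi$ and $V^\psi$ are integrable with values in $[0,b]$. By Lemma~\ref{lem:clip},
\begin{equation}\label{eq:pair}
\norm{U^\phi-V^\psi}_{2,2}\le2\sqrt{b\norm{U^\phi-V^\psi}_{\square}}.
\end{equation}
Taking both maps to be the identity gives \eqref{eq:d}.

Next, relabeling does not increase the operator norm. Indeed, if $\sigma$ is measure preserving, then $Jf=f\circ\sigma$ is a linear isometry of $L^2(\Rp)$ into itself. For $K\in L^2(\Rp^2)$ and almost every $x$,
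\[
T_{K^\sigma}f(x)=\langle J[K(\sigma(x),\cdot)],f\rangle=(JT_KJ^*f)(x),
\]
so $\norm{K^\sigma}_{2,2}\le\norm{K}_{2,2}$.

Let $\epsilon>0$. By the density of step functions, there are $h>0$ and a function $S$, constant on each square $I_i\times I_j$ of side $h$, with $\norm{V-S}_2\le\epsilon$. Take $\sigma$ from Lemma~\ref{lem:inv} for $\psi$ and $h$. Then $S=S^{\psi\circ\sigma}$ almost everywhere. Using $\norm{\cdot}_{2,2}\le\norm{\cdot}_2$ in the first and last steps, we get
\begin{align*}
\norm{U^{\phi\circ\sigma}-V}_{2,2}
&\le\norm{(U^{\phi}-S^{\psi})^{\sigma}}_{2,2}+\epsilon\\
&\le\norm{U^{\phi}-S^{\psi}}_{2,2}+\epsilon\\
&\le\norm{U^{\phi}-V^{\psi}}_{2,2}+2\epsilon.
\end{align*}
The map $\phi\circ\sigma$ is measure preserving, and $\epsilon,\phi,\psi$ are arbitrary. Hence \eqref{eq:pair} gives \eqref{eq:delta}.

Finally, choose $b$ to bound $W$ and all the $W_n$. Then (a) follows from \eqref{eq:d}. For (b), take $\phi_n$ to attain the infimum in \eqref{eq:delta} for the pair $W_n,W$ to within $1/n$.
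\end{IEEEproof}

The remaining proof uses Hoeffding's inequality \cite{Hoe63}: if $Z$ is a sum of independent centered random variables with values in intervals of lengths $\ell_k$, then $\mathbb{P}(|Z|\ge z)\le2\exp(-2z^2/\sum_k\ell_k^2)$ for $z>0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sam}]
By Lemma~\ref{lem:clip}, the limits in operator norm follow from those in cut norm. We may assume $f\in L^p(\Rp)$, taking $f=0$ if only the graphs are of interest.

\emph{Stretching.} For $g\in L^p(\Rp^d)$, the map $r\mapsto g^r$ is continuous from $(0,\infty)$ to $L^p$. This is clear for continuous $g$ with compact support, and it extends by density because $\norm{g^r}_p=r^{-d/p}\norm{g}_p$. Suppose that non-negative integrable kernels $U_k$ converge in cut norm to a generalized graphon $U$, and that $g_k\to g$ in $L^p(\Rp)$. Taking $A=B=\Rp$ in the cut norm shows that $r_k=\norm{U_k}_1^{1/2}$ tends to $r=\norm{U}_1^{1/2}>0$. Therefore the right-hand sides of
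\begin{align*}
\norm{U_k^{r_k}-U^r}_{\square}&\le r_k^{-2}\norm{U_k-U}_{\square}+\norm{U^{r_k}-U^r}_1,\\
\norm{g_k^{r_k}-g^r}_p&\le r_k^{-1/p}\norm{g_k-g}_p+\norm{g^{r_k}-g^r}_p
\end{align*}
tend to zero. So it suffices to prove convergence before stretching.

Put $W_m=W1_{[0,t_m]^2}$ and $f_m=f1_{[0,t_m]}$. Dominated convergence gives $W_m\to W$ in $L^1$ and $f_m\to f$ in $L^p$, which settles the outer limits. Now fix $m$, and write $t=t_m$, $U_n=W_{m,n}^{1/t}$ and $g_n=f_{m,n}^{1/t}$. Stretching $U_n$ and $g_n$ by $\norm{U_n}_1^{1/2}$ gives $W_{m,n}^{\fs}$ and $f_{m,n}^{\fs}$. As there are countably many $m$, it remains to show that almost surely $U_n\to W_m$ in cut norm and $g_n\to f_m$ in $L^p$.

\emph{Vertices.} Define $q_n(x)=x_i$ for $x\in tL_i$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely the fraction of points in $[0,a]$ tends to $a/t$ for every rational $a\in[0,t]$. If $a<x<a'$ with $a,a'$ such rationals, then $a<q_n(x)\le a'$ for all large $n$. Hence $q_n(x)\to x$ on $(0,t)$.

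On $[0,t)$ we have $g_n=f\circ q_n$. Let $P_n(x,y)=W(q_n(x),q_n(y))$ on $[0,t)^2$, and $P_n=0$ elsewhere. Almost everywhere continuity and bounded convergence give $g_n\to f_m$ in $L^p$ and $P_n\to W_m$ in $L^1$.

\emph{Edges.} The kernel $U_n-P_n$ is constant on each square $tL_i\times tL_j$. Its integral over $A\times B$ is affine in each of the numbers $\mu(A\cap tL_i)$ and $\mu(B\cap tL_j)$, so
\[
\norm{U_n-P_n}_{\square}=\frac{t^2}{n^2}\max_{X,Y}\Big|\sum_{i\in X,\,j\in Y}\big(a_{ij}-W(x_i,x_j)\big)\Big|,
\]
where $X,Y\subset\{1,\ldots,n\}$. The diagonal terms contribute at most $n$ to each sum. Given the points, the other terms form at most $n^2/2$ independent centered variables, one for each unordered pair, with ranges of length at most $2$. Their sum exceeds $2n^{3/2}$ in absolute value with probability at most $2e^{-4n}$. There are $4^n$ pairs $X,Y$, and $\sum_n4^ne^{-4n}<\infty$. By the Borel--Cantelli lemma, almost surely
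\[
\norm{U_n-P_n}_{\square}\le t^2(2n^{-1/2}+n^{-1})
\]
for all large $n$. Together with $\norm{P_n-W_m}_1\to0$, this gives $U_n\to W_m$ in cut norm.
\end{IEEEproof}

\end{document}
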